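# THE PERFECTLY MATCHABLE SUBGRAPH POLYTOPE OF AN ARBITRARY GRAPH HAS A QUASI-POLYNOMIAL EXTENDED FORMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balas and Pulleyblank showed that the perfectly matchable subgraph polytope of a bipartite graph is the projection of a small linear system in node and edge variables. For an arbitrary graph the corresponding system describes the matching polytope, which can require exponentially many inequalities whatever variables are added. We show that the projection escapes this lower bound. For every graph on $n$ nodes, the perfectly matchable subgraph polytope is exactly the projection of a polyhedron defined by $2^{O(\log^6 n)}$ inequalities. The proof compares the nested odd cycles that one generic edge weighting induces on a matchable set and on the odd sets of an inequality. It establishes the existence of the formulation, and does not decide whether polynomial size is possible.

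## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ nodes. A set $X\subseteq V$ is *perfectly matchable* if the induced subgraph $\langle X\rangle$ has a perfect matching. The convex hull $P$ of the incidence vectors of these sets is the *perfectly matchable subgraph polytope* (PMS polytope) of $G$. An *extended formulation* of $P$ is a linear system whose solution set projects onto $P$. The least number of inequalities in such a system is denoted by $\operatorname{xc}(P)$.

Balas and Pulleyblank [1] introduced $P$ and described it for bipartite $G$. One of their proofs starts from an extended formulation with a variable for every edge, and so shows that $\operatorname{xc}(P)=O(n^2)$ in that case. They later found a linear description for arbitrary $G$ [2], but it is exponentially large, and the edge variables no longer help. Indeed, Rothvoss [18] proved that every extended formulation of the matching polytope of the complete graph has $2^{\Omega(n)}$ inequalities.

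This leaves the question whether the difficulty lies in deciding which nodes a matching covers, or only in naming its edges. We prove that

$$\operatorname{xc}(P)\le 2^{O(\log^6 n)}$$

for every graph. Thus the exponential lower bound depends on keeping the edges.

Section 2 gives the background. Section 3 states the theorem and reduces it to the factorization of a matrix. Section 4 collects facts on nested odd cycles, and section 5 shows how two such systems can be compared locally. Section 6 uses the comparison to factor the matrix up to a small error, and section 7 removes the error. Section 8 contains some consequences and open questions.

## 2. Motivation: Choosing Nodes Without Choosing Edges

In the scheduling application of [1], a node set is chosen subject to covering constraints, with the side condition that its elements can be paired off. The costs depend only on the nodes. What such a model needs is a manageable system for $P$, to which the other constraints can be appended. If the items to be paired do not fall into two classes, the graph is not bipartite.

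For general graphs, Cunningham and Green-Krótki [4] gave a polynomial separation algorithm for $P$. The upper bounds on $\operatorname{xc}(P)$ that we know from the literature are exponential, and are inherited from matching polytopes; see Faenza, Fiorini, Grappe and Tiwary [8] and Szusterman [20]. Kolman, Koreček and Tiwary [14] show that polynomial-time optimization yields small *virtual* formulations, that is, representations as a Minkowski difference of two polytopes with small formulations. These are not extended formulations.

The perfectly matchable sets form a delta-matroid, so $P$ is a bisubmodular polytope (see [3]). This structure is not enough for our purpose: Pelleriti and Pokutta [17] construct matroids with polynomial-time oracles whose polytopes need nearly exponential formulations.

We use several established tools. The passage from communication protocols to formulations is due to Yannakakis [21] and was developed in [8]. Locating a disagreement by halving goes back to Karchmer and Wigderson [12]. Our nested odd cycles are Edmonds' blossoms [7], in the form given for factor-critical graphs by Gabow and Tarjan [11], who also decompose them along heavy paths. The quantities in the proof of Lemma 4.1 are of the kind used by Cygan, Gabow and Sankowski [5] to recover blossoms from matching weights. Ties are broken by isolation [16], [13], applied at successive scales as in [9], [19].

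## 3. The Theorem and the Slack Matrix

**Theorem 3.1.** *There is an absolute constant $\gamma$ such that the PMS polytope of every graph on $n\ge2$ nodes has an extended formulation with at most $2^{\gamma\log^6 n}$ inequalities.*

Logarithms are to base 2, and we may assume that $n$ is large. Let $\mathcal M$ be the family of perfectly matchable sets, including $\emptyset$. For $S\subseteq V$, let $\Gamma(S)$ be the set of nodes outside $S$ with a neighbor in $S$, and $\delta(S)$ the set of edges with exactly one end in $S$. A graph is *factor-critical* if deleting any one node leaves a graph with a perfect matching. We need two known results.

**(BP)** [2] $P$ is defined by $0\le x\le1$ and the inequalities $x(S)-x(\Gamma(S))\le |S|-k(S)$. Here $S$ ranges over the sets such that each of the $k(S)$ components of $\langle S\rangle$ is a single node, or is nonbipartite of odd order.

**(GE)** (Gallai–Edmonds; see [6, Section 2.2], [15].) Every graph $H$ has a node set $U$ such that all components of $H-U$ are factor-critical, and every maximum matching matches $U$ into distinct components and covers all but one node of each component by edges inside it.

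An *obstruction* is a pair $\alpha=(A,D)$ of disjoint node sets such that $\Gamma(D)\subseteq A$ and the components $D_1,\dots,D_k$ of $\langle D\rangle$ are factor-critical. We write $C=V\setminus(A\cup D)$. No edge joins $C$ to $D$. Each $D_i$ is odd, so the inequality

$$x(A)+\sum_{v\in D}(1-x_v)\ge k \tag{3.1}$$

is valid for $P$.

These inequalities and $0\le x\le 1$ define $P$. To see this, take $S$ as in (BP), apply (GE) to $\langle S\rangle$, and put $A=\Gamma(S)\cup U$ and $D=S\setminus U$. Then $k\ge |U|+k(S)$, and (3.1) gives

$$x(\Gamma(S))+\sum_{v\in S}(1-x_v)\ge k+|U|-2x(U)\ge k(S).$$

Define the *slack matrix*

$$s(\alpha,X)=|A\cap X|+|D\setminus X|-k,\qquad X\in\mathcal M .$$

By Yannakakis' theorem [21], if $s$ is a sum of $r$ nonnegative matrices of rank one, then $\operatorname{xc}(P)\le r+2n$.

Think of two players, Alice holding the row $\alpha$ and Bob the column $X$. A deterministic protocol between them is *short* if it exchanges $O(\log^6 n)$ bits. For matrices $F,F'$, write $F\succeq F'$ if $F-F'$ is a sum of $2^{O(\log^6 n)}$ nonnegative matrices of rank one. Numbers stand for constant matrices, products are entrywise, and $[\,\cdot\,]$ is an indicator. We must prove $s\succeq0$.

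The inputs that produce a given transcript form a rectangle. This gives the following rules, which will be nested only a bounded number of times.

- A nonnegative matrix is $\succeq0$ if its entries are determined by the transcript of a short protocol, or by the row alone, or by the column alone.
- The relation $\succeq0$ is preserved by the product of two matrices, and by nonnegative combinations of $2^{O(\log^6 n)}$ matrices.
- To prove $F\succeq0$ we may first run a short protocol and then treat each of its rectangles separately.

The letter $c$ denotes a positive quantity bounded by $n^{O(1)}$, with an absolute exponent, and may change from line to line.

We often use *boundary search*. Suppose Bob knows a path that starts in a set known to Alice and ends outside it. By halving, they find with $O(\log^2 n)$ bits a node of the path in the set whose successor is outside it.

## 4. Nested Odd Cycles

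Let $H$ be a graph with node set $K$ and real edge weights $w$. A *tower* on $H$ consists of the following data.

- A laminar family of *blossoms*, which includes all singletons and the *top* $K$.
- A number $z_S$ for each blossom $S\ne K$.
- For each nonsingleton blossom $S$, a cyclic order of its children, whose number is odd and at least 3, and one edge between every two consecutive children. These are the *cycle edges* of $S$.

We require

$$z_S>0\quad\text{for all nonsingleton } S\ne K, \tag{4.1}$$

$$\sum(z_S: e\in\delta(S))\le w(e)\quad\text{for all edges } e,\text{ with equality exactly for cycle edges.} \tag{4.2}$$

For $v\in S$ define the *heights*

$$h_S(v)=\sum(z_R: v\in R\subsetneq S),\qquad h_S^+(v)=h_S(v)+z_S .$$

For $v\notin S$ put $h_S(v)=\bot$. If $S,S'$ are disjoint blossoms and $uv$ is an edge with $u\in S$ and $v\in S'$, then (4.1) and (4.2) give

$$h_S^+(u)+h_{S'}^+(v)\le w(uv), \tag{4.3}$$

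with equality only if $S,S'$ have the same parent and $uv$ is the cycle edge between them.

For $v\in S$ there is a natural perfect matching $N(S,v)$ of $\langle S-v\rangle$. Omit the child containing $v$, pair the other children consecutively by cycle edges, and continue inside every child. For a blossom $R\subsetneq S$, this matching has one edge in $\delta(R)$ if $v\notin R$, and none if $v\in R$. Hence

$$w(N(S,v))=Z_S-h_S(v),\qquad\text{where } Z_S=\sum(z_R:R\subsetneq S). \tag{4.4}$$

Every perfect matching of $\langle S-v\rangle$ meets $\delta(R)$ whenever $v\notin R\subsetneq S$, because $|R|$ is odd. So (4.2) shows that $N(S,v)$ has minimum weight.

Once the blossoms and cycle edges are fixed, the equations in (4.2) have a unique solution for any $w$, since the cycles are odd. For a cycle edge $uv$ of $S$ we have

$$2Z_S=w(uv)+w(N(S,u))+w(N(S,v)).$$

Thus all heights and all $z_S$ are linear forms in $w$ with half-integral coefficients of total absolute value $O(|K|)$.

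For an edge $e=uv$, let $\mathcal F_e$ be the set of vectors $\chi^e+\chi^N+\chi^{N'}$, where $N$ and $N'$ are perfect matchings of $H-u$ and $H-v$. Call $w$ *generic* if, for all edges $e,e'$, only one vector of $\mathcal F_e\cup\mathcal F_{e'}$ has minimum weight.

**Lemma 4.1.** *A factor-critical graph with generic weights has a tower.*

**Proof.** Edmonds' algorithm, run on a factor-critical graph, produces the data of a tower, except that (4.1) may hold with equality and other edges may also be tight in (4.2). See [11] and [10, Section 10.1], where the dual variables are written in an equivalent form. Formula (4.4) and the minimality of $N(S,v)$ remain valid.

For $e=uv$, the vector $y_e=\chi^e+\chi^{N(K,u)}+\chi^{N(K,v)}$ has minimum weight in $\mathcal F_e$. If $e$ is tight and $S$ is the smallest blossom containing it, then

$$w(y_e)=2Z_K-2\sum(z_R:S\subseteq R\subsetneq K).$$

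Suppose that $e$ is tight but is not a cycle edge, and let $e'$ be a cycle edge of $S$. Then $y_e$ and $y_{e'}$ have the same weight, and only the first uses $e$.

Suppose instead that $z_S=0$ for a nonsingleton $S\neq K$. Let $e$ be a cycle edge of $S$, and $e'\in\delta(S)$ a cycle edge of its parent. Again the weights agree, and only $y_{e'}$ meets $\delta(S)$. Both cases contradict genericity. ||

**Lemma 4.2.** *Let $H$ have $m$ edges. Add to fixed weights a fixed positive multiple of independent uniform integers from $\{1,\dots,W\}$. The result is generic with probability at least $1-2m^3/W$.*

**Proof.** Fix one of the at most $m^2$ families, and all weights but one. The entries of the vectors lie in $\{0,1,2\}$, so the minimum is the lower envelope of at most three lines. Hence at most two values of the remaining weight admit minimizers that differ in that coordinate. ||

## 5. Comparing Two Systems of Towers

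In this section both players use the same weights $w$ on $E$. Alice has a tower on each $\langle D_i\rangle$. Bob has several towers, some of which contain an auxiliary node $o\notin V$. For a top we put $z=+\infty$. We assume that all heights and all finite $z_S$ lie in a fixed set of $2^{O(\log^3 n)}$ numbers. Section 6 will arrange this.

**Fingerprints.** Fix a field $\mathbb F_q$ with $\log q=\Theta(\log^3 n)$, the constant being sufficiently large. Identify the possible heights and $\bot$ with distinct elements of $\mathbb F_q$. Number the nodes from $0$ to $n-1$, and let $L=\lceil\log n\rceil$. For a *seed* $\xi\in\mathbb F_q^L$ and $y\in\mathbb F_q^V$, put

$$\varphi_\xi(y)=\sum_{v}y(v)\prod(\xi_i:\text{bit } i\text{ of } v\text{ is }1).$$

Let $\varepsilon=L/q$. The exponents in the quantities $c$ will not depend on $q$, so $c\varepsilon$ is as small as we please. The expectation $\mathbb E_\xi$ is over a uniform seed.

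**Lemma 5.1.** *Let Alice hold $y$ and Bob hold $y'$.*

*(a) If $\varphi_\xi(y)\ne\varphi_\xi(y')$, a short protocol finds a node $v$ with $y(v)\ne y'(v)$.*

*(b) For every fixed $v$, we have $\varepsilon\succeq\mathbb E_\xi[\,y(v)\ne y'(v)\text{ and }\varphi_\xi(y)=\varphi_\xi(y')\,]$.*

**Proof.** The value $\varphi_\xi(y)$ is computed on a binary tree whose leaves hold $y$, padded with zeros. A vertex at level $i$ holds the value of its left child plus $\xi_i$ times that of its right child. For (a), descend through vertices at which the players' values differ.

For (b), let $J_i$ indicate that the values differ at the ancestor of $v$ on level $i-1$ and agree at its ancestor on level $i$. The indicator in (b) is $\preceq\sum_iJ_i$. Fix $\xi_1,\dots,\xi_{i-1}$ and let the players exchange the values of the two children concerned. Both then know which $\xi_i$ give $J_i=1$, and there is at most one. Hence $1/q\succeq\mathbb E_{\xi_i}J_i$. Average and sum over $i$. ||

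The *label* of a blossom $S\subseteq V$ is $(\min S,|S|)$. Distinct sets of a laminar family have distinct labels. If two blossoms, one held by each player, have different labels, a short protocol finds a node in their symmetric difference: compare the minima, or halve $V$ while comparing cardinalities.

**Selections.** A *selection* assigns to each input $(\alpha,X)$, independently of the seed, the following objects.

- A laminar family of *live* blossoms of Bob's towers. They are distinct as sets and avoid $o$.
- A set of *pairs*. A pair consists of two consecutive children of a nonlive blossom, both avoiding $o$, and the cycle edge between them.

A blossom is *counted* if it is a child of a live blossom or belongs to a pair. None may be counted twice. Every counted nonlive blossom is given a *value*, either $0$ or $-1$. The *used edges* are the cycle edges of live blossoms and the edges of pairs. We impose three conditions.

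**(S1)** Live singletons lie in $D$. A live nonsingleton has a live child, and a nonlive parent of a live blossom has a nonlive child. In each case Bob can name such a child.

**(S2)** Statement (4.3), with its condition for equality, holds for any two disjoint live blossoms, even if they belong to different towers.

**(S3)** Short protocols identify for Bob the live blossom with a given label and the pair with a given edge, if these exist, and determine the prescribed values. Once a live blossom is identified, any one of its children or siblings can be tested for being live with $O(\log n)$ bits.

Now fix a seed. A blossom $S$ of Alice and a live blossom $T$ are *twins* if their labels agree and $\varphi_\xi(h_S)=\varphi_\xi(h_T)$. A blossom has at most one twin. We extend the values as follows.

- Twins $S,T$ both have value $\operatorname{sign}(z_S-z_T)$. This is taken to be $+1$ if $S$ is a top.
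- A blossom of Alice without a twin has value $+1$.
- A live blossom without a twin has value $-1$.

Each value $\operatorname{val}(\cdot)$ is computed by a short protocol.

A *collision* is a label and a node $v$ such that the blossoms $S,T$ with this label are twins but $h_S(v)\ne h_T(v)$. A *leak* is a used edge $uv$ joining counted siblings $T\ni u$ and $T'\ni v$, where $T$ is live, $u\in D$, and $T'$ is nonlive with value $0$. Collisions and leaks are *faults*. Let $\Lambda_\xi$ be the number of collisions and $\Phi$ the number of faults. Lemma 5.1(b) and (S3) give

$$n^3\varepsilon\succeq\mathbb E_\xi\Lambda_\xi. \tag{5.1}$$

**Lemma 5.2.** *For each edge below, a short protocol either finds a fault or confirms the stated conclusion.*

*(a) If a cycle edge of Alice joins the children $S,S'$, then $\operatorname{val}(S)+\operatorname{val}(S')\ge0$. If both values are $0$, it is a cycle edge of Bob joining their twins.*

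*(b) If a used edge joins the children $T,T'$, then $\operatorname{val}(T)+\operatorname{val}(T')\le0$. If both values are $0$ and $T$ is live, then $T'$ is live and the edge is a cycle edge of Alice joining their twins.*

**Proof.** Let the edge be $uv$, with $u$ in the first child. In (a) we may assume that both values are at most $0$, so that $S,S'$ have twins $T,T'$. Test both twin pairs for collisions at $u$ and at $v$. If there is none, then $u\in T\setminus T'$ and $v\in T'\setminus T$, so $T,T'$ are disjoint. Moreover, the heights at $u$ and $v$ agree. Since $uv$ is tight for Alice, (S2) yields $z_T+z_{T'}\le z_S+z_{S'}$. The values say that $z_S\le z_T$ and $z_{S'}\le z_{T'}$. So equality holds throughout, and (S2) gives the conclusion.

In (b) we may assume that both values are at least $0$ and that $T$ is live. Then $T$ has a twin, and $u\in D$ unless there is a collision at $u$. Unless the edge is a leak, $T'$ is live too, and therefore has a twin. The twins are disjoint as before, and lie in the same $D_i$ because $uv$ joins them. Repeat the argument, using (4.3) in Alice's tower. ||

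**Lemma 5.3.** *Let $R$ be a nonsingleton blossom without a twin, either Alice's or live. A short protocol finds a fault, or a child of $R$ whose value is $+1$ in the first case and $-1$ in the second.*

**Proof.** The protocol stops whenever it meets a fault. It suffices to find a child of nonzero value. If its sign is wrong, Lemma 5.2 shows that the next child has the right sign.

Let $R_1,\dots,R_m$ be the children in cyclic order, with $R_1$ live if $R$ is Bob's. We may assume that $R_1$ and $R_2$ have value $0$. By Lemma 5.2 their twins $R_1',R_2'$ are consecutive children of a blossom $R'$ of the other player. Extend this numbering to its cyclic order $R'_1,\dots,R'_{m'}$.

Call $i$ *aligned* if $i\le\min(m,m')$ and $R_i,R_i'$ are twins with equal $z$. By (S3), this can be tested with $O(\log^3 n)$ bits. The indices 1 and 2 are aligned.

We first find an index $i_0\le\max(m,m')$ that is not aligned. If $R'$ is a nonlive blossom of Bob, (S1) supplies one. Otherwise $R$ and $R'$ differ in label or in fingerprint, so we can find $v$ with $h_R(v)\ne h_{R'}(v)$. Let $i_0$ be the index of a child of $R$ or $R'$ containing $v$. If $i_0$ were aligned, then $R_{i_0}$ and $R'_{i_0}$ would have a collision at $v$.

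By halving, we now find $i$ with $2\le i<i_0$ such that $i-1$ and $i$ are aligned and $i+1$ is not. We claim that the child following $R_i$ has nonzero value. Otherwise, by Lemma 5.2, its twin is next to $R_i'$ in the cycle of $R'$. This twin is not $R'_{i-1}$, which is the twin of $R_{i-1}$. So it is the child following $R_i'$.

If $i<\min(m,m')$, this makes $i+1$ aligned. If $i=m$ or $i=m'$, then $i=m=m'$, since $R_1$ and $R_1'$ are twins. This contradicts $i<i_0$. ||

We attach a *term* to each nonsingleton blossom $S$ of Alice, each live nonsingleton $T$, and each pair $\{R,R'\}$:

$$f(S)=\sum_{R\text{ child of }S}\operatorname{val}(R)-[S\text{ has no twin}],$$

$$g(T)=-\sum_{R\text{ child of }T}\operatorname{val}(R)-[T\text{ has no twin}],$$

$$g(R,R')=-\operatorname{val}(R)-\operatorname{val}(R').$$

Index the terms by labels and edges, a missing term being zero. Each term is then a matrix. Let $\Sigma$ be their sum.

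**Theorem 5.4.** *Every term is $\succeq-c\Phi$, and so $\Sigma\succeq-c\Phi$. If the players know a blossom of Alice that has a twin, together with a child of it that has none, then $\Sigma\succeq1-c\Phi$. Moreover,*

$$\Sigma=|\{v\in D:\{v\}\text{ is not live}\}|-k+\sum_{T\text{ live, not counted}}\operatorname{val}(T)-\sum_{T\text{ counted, not live}}\operatorname{val}(T). \tag{5.2}$$

**Proof.** By Lemma 5.2, the sum of the two values at a cycle edge of Alice is $\succeq-2\Phi$. The same holds for the negative of this sum at a used edge, which settles the pairs.

If $S$ has a twin, $f(S)$ is half the total of these sums over its cycle. If it has none, run Lemma 5.3. When a child of value $+1$ is found, pair the other children consecutively; then $f(S)$ is the total over these edges. When a fault is found, use $f(S)+n+1\succeq0$. The same arguments apply to $g(T)$. If $S$ has a twin and a known child of value $+1$, the pairing argument applies to $f(S)-1$, which proves the second assertion.

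For (5.2), let $\tau$ be the sum of the values of the twins, each couple taken once. Every blossom of Alice is a child exactly once, except for the $k$ tops, which have value $1$. So her terms add up to $\tau-k$ plus the number of her singletons without a twin. These are the singletons of $D$ that are not live.

Every live singleton has a twin. Hence the number of live nonsingletons without a twin is $\tau-\sum_{T\text{ live}}\operatorname{val}(T)$. Bob's terms therefore add up to

$$\sum_{T\text{ live}}\operatorname{val}(T)-\sum_{T\text{ counted}}\operatorname{val}(T)-\tau .\quad ||$$

## 6. An Approximate Factorization

We now construct a selection without leaks for which $s\succeq\Sigma$. The main difficulty comes from $C$, where Alice has no towers to compare. When a blossom of Bob reaches from $C$ into $A$, we must use a node of $A$ and discard the blossom. One of its children may be almost as large as the blossom itself, so repeating this step could take too long. Lemma 6.1 lets us replace the outer part of the blossom by a new tower of less than half its size.

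**The weights.** Choose independent uniform functions $w_0,\dots,w_L:E\cup V\to\{1,\dots,W\}$, where $\log W=\Theta(\log^2 n)$ with a sufficiently large constant. Put

$$w(e)=\sum_{j=0}^L\eta^jw_j(e),\qquad e\in E.$$

All numbers below are polynomials in $\eta$ with bounded coefficients and denominators. We take $\eta>0$ so small that the sign of each is that of its lowest nonzero coefficient. Write $t^{(j)}$ for the truncation of $t$ to degree at most $j$.

Suppose that $w^{(j)}$ is generic on a factor-critical graph, and choose a tower for $w^{(j)}$ by a fixed rule. The same blossoms and cycle edges form a tower for $w$. Indeed, the $z_S$ are linear in the weights, and terms of higher degree do not affect a strict inequality. We call this a *tower of order $j$*.

For $Y\in\mathcal M$, let $Y+o$ be the graph $\langle Y\rangle$ with a new node $o$ joined to all of $Y$. It is factor-critical. Bob starts with the tower of order $0$ on $X+o$, with $w(ov)=w_0(v)$.

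Let $T$ be a blossom avoiding $o$ in a tower of order $j$. Passing repeatedly to a largest child, chosen by a fixed rule, gives the *heavy path*

$$T=T_0\supset T_1\supset\dots\supset\{\rho(T)\}.$$

Its last member with more than $|T|/2$ nodes is the *core* of $T$. Put $d_l=(z_{T_0}+\dots+z_{T_l})^{(j)}$. A node of $T_l\setminus T_{l+1}$ outside the core has *depth* $d_l$.

**Lemma 6.1.** *Let $a\in T$ lie outside the core. There are a member $B$ of the heavy path that contains the core but not $a$, an edge $bb'$ with $b\in B$ and $b'\in T\setminus(B\cup\{a\})$, and numbers $\kappa(v)$ on $Y=T\setminus(B\cup\{a,b'\})$, all determined by truncations to degree $j$, such that the following hold.*

*(i) Every node of $B$ outside the core has more than twice the depth of $a$.*

*(ii) $Y\in\mathcal M$ and $|Y|<|T|/2$.*

*(iii) Give $Y+o$ the weights $w(ov)=\kappa(v)+\eta^{j+1}w_{j+1}(v)$. In any tower on it, each blossom $R$ avoiding $o$ and each $v\in R$ satisfy*

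$$h_R^+(v)<h_T^+(v),\qquad h_R^+(v)+h_B(u)<w(uv)\quad\text{for all edges } uv \text{ with } u\in B.$$

**Proof.** Until the last two paragraphs, all numbers are truncated to degree $j$. Let $a\in T_l\setminus T_{l+1}$. Take the largest $i>l$ such that $T_i$ contains the core and $d_{i-1}\le2d_l$. The index $l+1$ qualifies, so $i$ exists. Put $B=T_i$. Either $B$ is the core or $d_i>2d_l$, which proves (i).

The matching $N(T,a)$ has a single edge $bb'$ in $\delta(B)$. Its edges avoiding $B$ form a perfect matching $M_Y$ of $\langle Y\rangle$. This proves (ii).

We consider three kinds of *links*:

- an edge inside $T\setminus B$, whose cost is its weight;
- an *inner link* from $v\in T\setminus B$ to $B$, whose cost is the minimum of $w(uv)-h_B(u)$ over the edges $uv$ with $u\in B$ (infinite if there is none);
- an *outer link* from $v\in T\setminus B$ to the outside of $T$, whose cost is $h_T^+(v)$.

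Let $\mathcal S$ consist of $T_0,\dots,T_i$ and the blossoms contained in $T\setminus B$. A link *crosses* $S\in\mathcal S$ if exactly one of its ends is in $S$. By (4.2), its cost is at least the sum of $z_S$ over the sets that it crosses.

Take $M_Y$, the inner link at $b'$, and the outer link at $a$. This system crosses each member of $\mathcal S$ once, and its cost is exactly $\sum_{S\in\mathcal S}z_S$.

Let $\kappa_0(v)$ be the smaller of the inner and outer costs at $v$. Given distinct $v,v'\in Y$ and a perfect matching $N$ of $\langle Y-v-v'\rangle$, replace $M_Y$ by $N$ and the cheaper links at $v$ and $v'$. Every blossom in $T\setminus B$ is still crossed an odd number of times, and every singleton exactly once.

Let $r\in\{1,2,3\}$ be the number of inner links. Since $|T_t\setminus B|$ is even, $T_t$ is crossed $r$ times modulo 2, for $0\le t\le i$. We compare the new cost with the old one.

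- If $r=1$, every $T_t$ is crossed, and $T$ is crossed three times. The cost rises by at least $2z_T$.
- If $r=3$, every $T_t$ is crossed, and $B$ is crossed three times. The cost rises by at least $2z_B$.
- If $r=2$, then $B$ is crossed twice. Each of $T_0,\dots,T_l$ is crossed by the link at $a$, hence at least twice. The cost rises by at least $z_B+d_l-(d_{i-1}-d_l)\ge z_B$.

Neither $T$ nor $B$ is a singleton, so $\mu=\min(z_T,z_B)>0$. We have shown that

$$\kappa_0(v)+\kappa_0(v')+w(N)-w(M_Y)\ge\mu .$$

Put $\kappa=\kappa_0-\mu/4$.

Now return to the full weights. Since $\mu$ dominates all terms of degree above $j$, the weight $w(ov)$ is smaller than both the inner and the outer cost at $v$. For the same reason,

$$w(ov)+w(ov')+w(N)>w(M_Y) \tag{6.1}$$

for all $v,v',N$ as above. By (4.3), $h_R^+(v)+z_{\{o\}}\le w(ov)$ in the new tower. So it remains to show that $z_{\{o\}}>0$ when $Y\neq\emptyset$.

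Let $K$ be the top of the new tower and $Q$ the parent of $\{o\}$, with cycle edges $ov$ and $ov'$. The matching $N(K,v)$ consists of $ov'$ and a perfect matching $N$ of $\langle Y-v-v'\rangle$. By (4.4),

$$w(N(K,v))-w(N(K,o))=z_{\{o\}}-h_Q(v).$$

Also $w(ov)=z_{\{o\}}+h_Q(v)$. Adding, we obtain

$$2z_{\{o\}}=w(ov)+w(ov')+w(N)-w(N(K,o)).$$

This is positive by (6.1), because $w(N(K,o))\le w(M_Y)$. ||

For every $T$ and $a$, Bob prepares the tower of order $j+1$ on $Y+o$, and he continues recursively. Sizes halve, so orders do not exceed $L$, and there are $2^{O(\log^2n)}$ towers in all. Each step multiplies the size of the coefficients by $O(n)$ and their common denominator by at most 8. Thus every number has $L+1$ coefficients of $O(\log^2 n)$ bits, as assumed in section 5.

For use in section 7, Bob also fixes a set $U$ from (GE) for each $\langle K\rangle$ with $|K\mathbin\triangle X|\le1$. These sets are chosen independently of $w$. He prepares towers of order 0 on the components of $\langle K\setminus U\rangle$. Alice's towers on the $D_i$ also have order 0. Call $w$ *good* for a row or column if all the genericity conditions required for its towers hold.

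**Lemma 6.2.** *A short protocol selects weights that are good for both $\alpha$ and $X$.*

**Proof.** A graph of order $j$, and its weights in degrees below $j$, depend only on $w_0,\dots,w_{j-1}$. Hence Lemma 4.2 applies with $w_j$ as the random part. For large $W$, a union bound shows that $w$ is bad for a given row or column with probability at most $1/(20n)$.

Put $t=3n$, and fill a $t\times t$ array with independent choices of weights. The probability that at least $t$ of them are bad for a given input is at most $\binom{t^2}{t}(20n)^{-t}\le2^{-t}$. There are at most $3^n+2^n<2^t$ rows and columns of $s$, so some array has fewer than $t$ bad entries for each of them. Alice names a row of this array that is entirely good for her, and Bob a column that is entirely good for him. They use the common entry. ||

**The selection.** To *open* a blossom $Q$ at a node $r\in Q$, discard all blossoms $R$ with $r\in R\subseteq Q$. In each discarded nonsingleton, group the children not containing $r$ into consecutive pairs. The members of these pairs partition $Q-r$, and each is then *treated* as described below.

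Begin by opening the top of $X+o$ at $o$. The *attachments* of a treated blossom $T$ are the ends in $T$ of the two cycle edges of its parent that meet $T$. Write $\rho=\rho(T)$.

*Case 1: $\rho\in D$.* Declare the whole heavy path of $T$ live. Treat the other children of its members.

*Case 2: $\rho$ and the attachments lie in $C$.* Give $T$ the value $0$ and open it at $\rho$.

*Case 3: all other situations.* Give $T$ the value $-1$. If $\rho\in A$, put $a=\rho$ and open $T$ at $a$.

Otherwise $\rho\in C$ and some attachment lies outside $C$. Boundary search on a path in $\langle T\rangle$ from $\rho$ to that attachment finds a node $a\in A\cap T$, since no edge joins $C$ to $D$. Repeat the following step until it stops.

- If $a$ is in the core, open $T$ at $a$ and stop.
- Otherwise apply Lemma 6.1. If $b\in C$, set $a$ and $b'$ aside, open $B$ at $\rho$, open the top of $Y+o$ at $o$, and stop.
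- If $b\notin C$, boundary search from $\rho$ to $b$ in $\langle B\rangle$ finds a new node $a\in A\cap B$.

In Case 3 we say that $T$ *consumes* the final node $a$.

**Lemma 6.3.** *This procedure defines a selection without leaks, and $s\succeq\Sigma$.*

**Proof.** Every blossom passed on for treatment during the treatment of $T$ has at most $|T|/2$ nodes. For an opening at a node of the core, this holds because the blossom either avoids the core or lies in one of its children. In the other cases it follows from the choice of heavy children and from Lemma 6.1(ii). So a node lies in $O(\log n)$ treated blossoms.

In Case 3, each new $a$ is in the core or has more than twice the previous depth. When a positive depth doubles, either the degree of its lowest term falls or the coefficient of that term at least doubles. Hence there are $O(\log^3n)$ repetitions, each using $O(\log^2n)$ bits. The players can therefore follow all treatments involving a given node with $O(\log^6n)$ bits.

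A child or sibling $R$ of a live blossom is live exactly when it has not been discarded and $\rho(R)\in D$. This proves (S3). For (S1), take the heavy child of a live blossom, and the discarded child of a discarded blossom.

For (S2), define the *successors* of a live blossom to be its children, and those of a nonlive treated blossom to be the members of the pairs made in its treatment. If $R$ is a successor of $T$, then $h_R^+(v)<h_T^+(v)$ for all $v\in R$, by (4.1) or Lemma 6.1(iii). Two successors of the same blossom satisfy (4.3): either they lie in one tower, or Lemma 6.1(iii) gives strict inequality. The same holds for two members of the initial pairs. Now follow two disjoint live blossoms upward to the place where their chains separate. This gives (S2).

There are no leaks, because the attachments of a nonlive blossom of value 0 lie in $C$.

Every live blossom is counted. No opening takes place at a node of $D$, and no node of $D$ is set aside, since $b\in C$ implies $b'\notin D$. Thus the live singletons are exactly those of $D\cap X$. The nodes consumed in Case 3 are distinct members of $A\cap X$. By (5.2),

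$$\Sigma=|D\setminus X|-k+\text{the number of consumed nodes}.$$

So $s-\Sigma$ counts the nodes of $A\cap X$ that are not consumed. Each such node is recognized by a short protocol. ||

Theorem 5.4 and Lemma 6.3 show that, on each rectangle of Lemma 6.2 and for every seed,

$$s+c\Lambda_\xi\succeq0. \tag{6.2}$$

Averaging and using (5.1), we obtain the following on the whole matrix.

**Corollary 6.4.** $s+\tfrac12\succeq0$.

## 7. Removing the Error

We shall show that collisions can be confined to inputs with an explicit reason for positive slack. This slack then pays for them.

An *exit* of a component $D_i$ is one of the following:

- a set $\{u\}$ with $u\in D_i\setminus X$;
- an edge $\{u,a\}\subseteq X$ with $u\in D_i$, $a\in A$ and $X-u-a\in\mathcal M$.

A *witness* is one of the following:

- two nodes $a,a'\in A\cap X$ with $X-a-a'\in\mathcal M$;
- two disjoint exits $Z,Z'$ of the same component with $X\setminus(Z\cup Z')\in\mathcal M$.

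Let $\Omega$ be the number of witnesses. It is a sum of $m_0=O(n^4)$ indicators of rectangles, one for each possible witness.

**Lemma 7.1.** *Each of these indicators $J$ satisfies $J(s-\frac12)\succeq0$.*

**Proof.** For the first kind, $s(\alpha,X)=s(\alpha,X-a-a')+2$. For the second, put $\alpha'=(A,D\setminus D_i)$ and $X'=X\setminus(Z\cup Z')$. Then

$$s(\alpha,X)=s(\alpha',X')+1+|D_i\setminus(X\cup Z\cup Z')|.$$

In both cases apply Corollary 6.4 to the new row and column. ||

**A selection for one component.** Fix good weights and a component $D_i$. We apply section 5 to the obstruction $(A,D_i)$ in the following settings.

- $K=X$, and $M$ is a perfect matching of $\langle K\rangle$.
- An exit $Z$ of $D_i$ is given. If $Z=\{u,a\}$, put $K=X-a$. If $Z=\{u\}$, put $K=X+u$. In either case $M$ is a matching of $\langle K\rangle$ missing only $u$.

Bob uses his towers on the components of $\langle K\setminus U\rangle$. By (GE), he may choose $M$ so that inside each top $T$ it is of the form $N(T,v)$. Every blossom $T$ then has a unique *base*, the node not matched by $M$ within $T$.

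Declare $T$ live if its base lies in $D_i$. The pairs are the children of nonlive blossoms that are joined by edges of $M$. Every counted nonlive blossom has value 0. Condition (S1) holds because a nonsingleton shares its base with one child. Condition (S2) holds because no edge joins different tops, and (S3) requires only a question about a base.

An *escape* is a node of $D_i\setminus K$, an edge of $M$ in $\delta(D_i)$, or two nodes $a,a'\in A\cap V(M)$ with $V(M)-a-a'\in\mathcal M$. Let $\Psi$ count the escapes, and let $\Lambda'_\xi$ count the collisions of this selection.

**Lemma 7.2.** *We have $c(\Psi+\Lambda'_\xi)\succeq1$ in the first setting. The same holds in the second setting, provided that the players know a blossom of Alice without a twin.*

**Proof.** We first turn a leak into an escape by a short protocol. A leak on the edge of a pair is itself an escape, since that edge ends at the base of a nonlive blossom.

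Any other leak exhibits a live blossom $T$ and a node $y\in T\setminus D_i$, namely the base of a nonlive child. The symmetric difference of $M$ and $N(T,y)$ contains an alternating path in $T$ from the base of $T$ to $y$, whose last edge is in $M$. Boundary search finds an edge on which this path passes from $D_i$ to a node $a\in A$. If that edge is in $M$, it is an escape.

Otherwise repeat the search on the corresponding path to $a$. We again find an edge of $M$ in $\delta(D_i)$, or we find a node $a'\in A$ entered by an edge outside $M$. In the latter case the subpath from $a'$ to $a$ begins and ends with edges of $M$. Exchanging along it shows that $a,a'$ form an escape. Hence

$$\Phi\preceq c(\Psi+\Lambda'_\xi).$$

The live blossoms that are not counted are the live tops. So (5.2) becomes

$$\Sigma=|D_i\setminus K|+|D_i\cap U|-1+\sum_{T\text{ live top}}\operatorname{val}(T). \tag{7.1}$$

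A live top has value $-1$ unless it is the twin of $D_i$. Each node of $D_i\cap U$ is matched by an escape or is matched to the base of a live top, and these tops are distinct. The players distinguish three cases.

If no top is the twin of $D_i$, then (7.1) gives $\Sigma\preceq\Psi-1$, and Theorem 5.4 finishes the proof.

If the twin of $D_i$ is a top whose base is matched to a node $v\in U$, then either $v\in D_i$, which is a collision at $v$, or this edge is an escape.

The remaining case occurs only in the second setting: the twin of $D_i$ is the top with base $u$. Then (7.1) gives $\Sigma\preceq\Psi$. Halve the chain from the known blossom without a twin up to $D_i$, using $O(\log^3 n)$ bits for each test. This finds a blossom with a twin and a child of it without one. The second assertion of Theorem 5.4 now gives $\Sigma\succeq1-c\Phi$. ||

In the first setting, every escape is an exit of $D_i$ or a witness. In the second, $M$ is a perfect matching of $\langle X\setminus Z\rangle$, and every escape gives a witness. An escaping node or edge is a second exit, disjoint from $Z$. An escaping pair is a witness of the first kind, as we see by restoring $Z$ to the matching if it is an edge.

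Call a seed *separating* for $X$ if $\varphi_\xi$ is injective on the set of all height vectors of blossoms avoiding $o$ in Bob's prepared towers. There are $2^{O(\log^2n)}$ such vectors. By Lemma 5.1(b), two distinct ones have the same fingerprint with probability at most $\varepsilon$. So at least half of all seeds are separating.

**Lemma 7.3.** *Fix a seed $\xi$, a label and a node $v$. Let $I$ indicate that $\xi$ is separating for $X$ and that this label and node form a collision in the selection of section 6. Then $I\preceq cI\Omega$.*

**Proof.** A short protocol computes $I$, so we may work on a rectangle where $I=1$. Let $S\subseteq D_i$ and $T$ be the colliding twins. Take a second seed $\zeta$, and use it in the one-component selections for $D_i$.

Suppose that $S$ has a twin $T'$ in one of these selections. If $h_{T'}=h_T$, then $S$ and $T'$ have a collision at $v$. Otherwise, since $\xi$ is separating,

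$$\varphi_\xi(h_{T'})\ne\varphi_\xi(h_T)=\varphi_\xi(h_S).$$

Lemma 5.1(a), with the seed $\xi$, then finds a node at which $h_S$ and $h_{T'}$ differ. Thus the players either find a collision for $\zeta$ or know that $S$ has no twin. In both cases the conclusion of Lemma 7.2 holds.

Let $\Lambda^*_\zeta$ be the total number of collisions in all these selections. There are $O(n^2)$ possible exits. The second setting gives, for each of them,

$$[Z\text{ is an exit of }D_i]\preceq c(\Omega+\Lambda^*_\zeta).$$

The first setting gives

$$1\preceq c\Big(\sum_Z[Z\text{ is an exit of }D_i]+\Omega+\Lambda^*_\zeta\Big).$$

Together these yield $1\preceq c(\Omega+\Lambda^*_\zeta)$. Average over $\zeta$. By (5.1), the contribution of $c\Lambda_\zeta^*$ is $\preceq\frac12$. Therefore $1\preceq c\Omega$ on the rectangle. ||

**Proof of Theorem 3.1.** Work first on a rectangle of Lemma 6.2. Average (6.2) over the seeds that are separating for $X$. The normalizing factor depends only on the column and is at most 2. Hence

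$$s+c\,\mathbb E_\xi\big([\xi\text{ is separating}]\,\Lambda_\xi\big)\succeq0 .$$

Summing Lemma 7.3 over all labels and nodes gives

$$[\xi\text{ is separating}]\,\Lambda_\xi\preceq c\Lambda_\xi\Omega .$$

The matrix $\Omega\succeq0$ does not depend on $\xi$, so (5.1) yields

$$s+\theta\Omega\succeq0, \tag{7.2}$$

where $\theta=c\varepsilon\le1/(2m_0)$. Since $\Omega$ does not depend on the weights either, (7.2) holds on the whole matrix.

Let $J$ be one of the $m_0$ indicators that make up $\Omega$. By (7.2) and Lemma 7.1,

$$s+\theta\Omega-\tfrac12J=(1-J)(s+\theta\Omega)+\theta J\Omega+J(s-\tfrac12)\succeq0 .$$

Averaging over the $m_0$ choices of $J$, we obtain

$$s\succeq\Big(\frac1{2m_0}-\theta\Big)\Omega\succeq0 .$$

The theorem follows from Yannakakis' theorem. ||

## 8. Concluding Remarks

First, the bound passes to faces and linear images of $P$. For example, let $H$ be a graph with integers $0\le a_v\le b_v\le\deg_H(v)$. Consider the convex hull of the degree sequences of those spanning subgraphs whose degrees lie between these bounds. Replace each edge $e=uv$ by two adjacent nodes $e_u,e_v$. Replace each node $v$ by $b_v$ copies, joined to all the nodes $e_v$. Require that all nodes $e_v$, and $a_v$ specified copies of each $v$, be covered. These requirements define a face of a PMS polytope, and counting the covered copies maps it onto the convex hull in question. So this convex hull also has an extended formulation of size $2^{O(\log^6|V(H)|)}$.

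Second, the theorem limits what can be encoded in matchable node sets. Suppose that the perfect matching polytope of $K_{2r}$ is a linear image of a face of the PMS polytope of a graph on $n$ nodes. Then [18] and Theorem 3.1 force $n\ge2^{\Omega(r^{1/6})}$. In particular, no gadgets of polynomial size can record the edges of a matching in this way.

Finally, our proof chooses its weights by a probabilistic argument and obtains the formulation from a factorization of an exponentially large matrix. We do not claim an efficient procedure for writing the formulation down. The exponent 6 has not been optimized, but both the fingerprints of section 5 and the recursion of section 6 cost more than a polynomial factor. Whether every PMS polytope has an extended formulation of polynomial size remains open.
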